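# Exact Worst-Case Asymptotic Coverage of Empirical-Likelihood Conformal Inference for Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple robust conformal method of Tang et al. (2025) reweights observed conformity scores by empirical likelihood. It is meant to reach coverage $1-\alpha$ whenever one propensity model or one outcome model is correct. We determine the best guarantee that a correct outcome model can give. We assume outcomes missing at random, a propensity score bounded away from zero, $\alpha<1/2$, and finitely many working models with convergent, nondegenerate moments. Exact model probabilities replace random imputations.

For every law of the propensity score, the worst-case asymptotic coverage is $1-\alpha-\Delta_\alpha$, where $\Delta_\alpha$ is the value of an explicit variational problem. One misspecified propensity model suffices to approach this value. The deficit is positive unless the data are missing completely at random, and it is then of order $\sqrt\alpha$ as $\alpha\to0$. For homoskedastic scores we find the worst-case coverage in closed form. If a correct outcome model is accompanied by a propensity model bounded away from zero, the deficit is at most quadratic in that model's Hellinger error, and this order is sharp.

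## 1 Introduction

Suppose that a response $Y$ is observed only when $R=1$, and that it is missing at random (MAR):
$$\mathbb P(R=1\mid X,Y)=\pi(X).$$
A prediction interval for a new response should have coverage $\tau=1-\alpha$ in the whole population, although it must be calibrated on the complete cases. Correcting this selection usually requires a model for the propensity score $\pi$ or for the law of $Y$ given $X$.

Tang, Wang, Zhou, Jiang and Kong (2025) propose a method, CM-MRL, that uses several models of each kind. Their Theorem 3.3 states that its asymptotic coverage is at least $\tau$ if any one model is correct. We ask how much coverage can be guaranteed when the correct model is an outcome model. The answer can be computed exactly, and it is smaller than $\tau$ unless $\pi$ is constant.

### 1.1 Conformal Inference

Split conformal prediction thresholds a conformity score at an empirical quantile (Vovk et al., 2005). Under covariate shift, weighting by the true likelihood ratio preserves validity (Tibshirani et al., 2019). For estimated weights, Lei and Candès (2021) bound the coverage loss by a multiple of the $L^1$ error of the weights, and Wang and Goel (2026) give guarantees for clipped weights. Yang et al. (2024) calibrate with an influence function and obtain a product of two nuisance errors. These results do not describe a quantile weighted by empirical likelihood when all propensity models are wrong.

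### 1.2 Multiple Robust Estimation

Multiple robust estimators choose empirical-likelihood (EL) weights on the complete cases that reproduce the full-sample average of each fitted model. The construction is due to Qin and Zhang (2007) and Han and Wang (2013). It was extended to regression by Han (2014) and to quantiles by Han et al. (2019); see also Chan and Yam (2014).

A correct propensity model makes the weights behave like inverse probability weights. A correct outcome model makes the weighted residuals have conditional mean zero. In the second case, consistency also requires a law of large numbers for the weighted residuals, and that fails if one observation keeps a fixed share of the weight.

### 1.3 Related Works

It is known that EL can degenerate under misspecification. Schennach (2007) shows that root-$n$ convergence fails with unbounded moment functions. The closest work to ours is Ghosh and Chaudhuri (2019). For one unbounded constraint, they show that an extreme observation receives an unusually large weight. That weight is inversely proportional to the sample extreme, so it still tends to zero.

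At the population level, a logarithmic entropy can be optimized by a measure with a singular part (Borwein and Lewis, 1993). Related boundary masses appear in Honda and Takemura (2010) and Grendár and Špitalský (2014). Our examples use this mechanism. To our knowledge, neither the largest mass compatible with a given missingness mechanism nor its exact cost in coverage has been determined before. The process in Lemma A.3 is the one that underlies the oceanic voting games of Milnor and Shapley (1978).

### 1.4 Summary

Under the conditions of Section 3, we prove the following.

- With a correct outcome model, the worst-case asymptotic coverage is exactly $\tau-\Delta_\alpha$ (Theorem 3.2). The guarantee does not depend on the number of working models, and two models suffice to approach it.
- For nonconstant $\pi$, the deficit $\Delta_\alpha$ is asymptotic to an explicit multiple of $\sqrt\alpha$ as $\alpha\to0$. At a fixed level, the worst-case coverage is arbitrarily close to zero for suitable laws of $\pi(X)$ (Corollary 3.3).
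- For homoskedastic scores, the worst-case coverage is a closed-form function of $\alpha$ and $\operatorname{Var}(\sqrt\pi)/\mathbb E\pi$ (Theorem 3.4).
- If, besides a correct outcome model, there is a propensity model bounded away from zero with Hellinger error $H$, the deficit is $O(H^2)$. The exponent cannot be improved (Theorem 3.6).

These results concern the EL procedure and are not lower bounds for all prediction methods. Section 2 specifies the procedure, Section 3 states the results, and Section 4 evaluates them. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Double Calibration

Fix $\alpha\in(0,1/2)$. A training fold supplies a center $\hat\mu$, propensity models $\hat\pi^1,\dots,\hat\pi^J$ and $K$ outcome models. The calibration fold is $(X_i,R_i,R_iY_i)_{i=1}^n$, and $O=\{i\le n:R_i=1\}$ indexes its $m$ complete cases. The scores are $S_i=|Y_i-\hat\mu(X_i)|$. Let $\hat F^k(t\mid x)$ be the distribution function of the score at $x$ under outcome model $k$, assumed continuous in $t$.

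**Algorithm 1 (CM-MRL with exact model probabilities).**

1. For each $k$, let $\hat q^k$ be the smallest solution of $n^{-1}\sum_{i=1}^n\hat F^k(q\mid X_i)=\tau$.
2. Choose positive weights $(d_i)_{i\in O}$ that maximize $\prod_{i\in O}d_i$ subject to
$$
\sum_{i\in O}d_i=1,\qquad \sum_{i\in O}d_i\hat\pi^j(X_i)=\frac1n\sum_{i=1}^n\hat\pi^j(X_i),\qquad \sum_{i\in O}d_i\hat F^k(\hat q^k\mid X_i)=\tau \tag{1}
$$
for all $j$ and $k$. If no such weights exist, return $\mathbb R$.
3. Put $W(t)=\sum_{i\in O}d_i\mathbf 1\{S_i\le t\}$ and $\hat q=\inf\{t:W(t)\ge\tau\}$. Return $\hat C(x)=[\hat\mu(x)-\hat q,\ \hat\mu(x)+\hat q]$.

**Remark 2.1 (The version analyzed).** Tang et al. average imputed scores for the incomplete cases, but they do not define the outcome moment of a complete case. Some completion of their description is therefore needed. We use the model expectation of the quantile estimating function, following the construction of Han et al. (2019) on which they build, and we evaluate it without Monte Carlo error. We compute $\hat q^k$ from covariates, so the weights do not involve calibration outcomes, as their Theorem 3.3 stipulates. All our statements refer to Algorithm 1.

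### 2.2 The Coverage Deficit

Write $\pi$ for $\pi(X)$, and put
$$
p=\mathbb E\pi,\qquad A=\mathbb E\sqrt\pi,\qquad c_\pi=1-\frac{A^2}{p}=\frac{\operatorname{Var}(\sqrt\pi)}{\mathbb E\pi}.
$$
Thus $1-c_\pi$ is the squared Hellinger affinity between the covariate laws of the complete cases and of the population.

**Definition 2.2 (Coverage deficit).** Let $f_1,f_2,f_3\ge0$ be functions of $\pi$ with $f_1+f_2+f_3=1$ and $\mathbb Ef_3=\alpha$. Set $A_k=\mathbb E(\sqrt\pi f_k)$. Call $(f,b,c)$ *feasible* if $0<b<\alpha$, $b<c\le\tau$, and
$$
\frac{A_1^2}{b}+\frac{A_2^2}{\tau-c}+\frac{A_3^2}{\alpha-b}\le p. \tag{2}
$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$. Define
$$
\Delta_\alpha=\sup\Big\{\Big(1-\frac bc\Big)\mathbb Ef_1:\ (f,b,c)\text{ feasible}\Big\},
$$
with $\sup\emptyset=0$.

The number $\Delta_\alpha$ depends only on $\alpha$ and the law of $\pi(X)$. In the extremal examples, one observation has weight close to $c$. Its score is small with probability $1-b/c$. The interval then loses the part $f_1$ of the population, whose total weight is only $b$. The part $f_2$ stays covered, and $f_3$ lies outside the oracle interval. Inequality (2) is the restriction that EL places on these weights.

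## 3 Theoretical Results

### 3.1 Marginal Coverage

Let $F(t\mid x)$ and $F(t)$ be the true conditional and marginal distribution functions of the score, given the training fold. They may change with $n$. The coverage given the data is $F(\hat q)$, and the marginal coverage is
$$
\operatorname{cov}_n=\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\}=\mathbb EF(\hat q).
$$
Let $\mathcal G$ be the $\sigma$-field generated by the training fold and $(X_i,R_i)_{i\le n}$.

- **(C1)** (*Sampling and MAR*) The calibration and test points are i.i.d. from a fixed law, independently of the training fold. Also $R\perp Y\mid X$, $\pi\ge\eta>0$, and $F(\cdot)$ is continuous.
- **(C2)** (*Convergent moments*) The span of $1$, the $\hat\pi^j$ and the $\hat F^k(\hat q^k\mid\cdot)$ has a $\mathcal G$-measurable basis $\hat z=(1,\hat v)$ with $n^{-1}\sum_i\|\hat z(X_i)-z(X_i)\|\to_p0$. The fixed vector $z(X)$ has finitely many coordinates, which are integrable and linearly independent.
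- **(C3)** (*A correct outcome model*) For some $k$, $\max_{i\le n}\sup_t|\hat F^k(t\mid X_i)-F(t\mid X_i)|\to_p0$.
- **(C4)** (*Homoskedastic scores*) $\max_{i\le n}\sup_t|F(t\mid X_i)-F(t)|\to_p0$.

Condition (C2) allows unbounded moments and assumes nothing about the Lagrange multiplier. Condition (C4) is used only in Theorem 3.4.

Call $i\in O$ *heavy* if $d_i>n^{-1/2}$, and *light* otherwise.

**Proposition 3.1 (Total heavy weight).** Under (C1) and (C2), the weights exist with probability tending to one, and
$$\sum_{i\text{ heavy}}d_i\le c_\pi+o_p(1).$$
For every nondegenerate law of $\pi(X)$ on $[\eta,1]$ and every $\epsilon>0$, there is an example in which one weight converges in probability to a limit above $c_\pi-\epsilon$.

**Theorem 3.2 (Exact worst-case coverage).**

(i) Under (C1)–(C3),
$$\liminf_{n\to\infty}\operatorname{cov}_n\ge\tau-\Delta_\alpha.$$

(ii) For every nondegenerate law of $\pi(X)$ on $[\eta,1]$ and every $\epsilon>0$, there is an example with that law which satisfies (C1)–(C3) and
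$$\limsup_{n\to\infty}\operatorname{cov}_n\le\tau-\Delta_\alpha+\epsilon.$$
In the example, $X$ and $Y$ are bounded, the center is the true conditional mean, and $J=K=1$. The outcome model is the true conditional law. The propensity model is bounded away from $0$ and $1$.

The distribution and working models in part (ii) do not change with $n$.

**Corollary 3.3 (Size of the deficit).** Let $\pi_-=\operatorname{ess\,inf}\pi>0$.

(i) $\Delta_\alpha=0$ if and only if $\pi(X)$ is almost surely constant.

(ii) For a fixed nondegenerate law of $\pi(X)$,
$$
\lim_{\alpha\downarrow0}\frac{\Delta_\alpha}{\sqrt\alpha}=\sqrt{\frac{\operatorname{Var}(\sqrt\pi)}{\pi_-}}.
$$

(iii) If $1-c_\pi\le\alpha/2$, then $\tau-\Delta_\alpha\le1-c_\pi$. Consequently, the infimum of the worst-case coverage over propensity laws bounded away from $0$ and $1$ is zero.

By part (ii), guaranteeing a small miscoverage $\alpha_0$ under (C1)–(C3) requires running the algorithm at a nominal miscoverage of order $\alpha_0^2$.

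Homoskedastic scores need no reweighting, yet EL calibration can still lower their coverage. For $0\le c<1$, define
$$
\Gamma_\alpha(c)=
\begin{cases}
\tau-\big(\tau-\tfrac12\big)\dfrac{c^2}{(1-c)^2}, & c\le\alpha,\\[8pt]
\dfrac12+\dfrac12\Big(\dfrac{\tau-c}{1-c}\Big)^2, & \alpha\le c\le\tau,\\[8pt]
\dfrac12, & c\ge\tau.
\end{cases}
$$

**Theorem 3.4 (Homoskedastic scores).**

(i) Under (C1), (C2) and (C4), $\liminf_n\operatorname{cov}_n\ge\Gamma_\alpha(c_\pi)$.

(ii) For every nondegenerate law of $\pi(X)$ on $[\eta,1]$ and every $\epsilon>0$, there is an example with that law which satisfies (C1)–(C4) and $\lim_n\operatorname{cov}_n\le\Gamma_\alpha(c_\pi)+\epsilon$.

In the example, $X$ is bounded and $Y$ is Gaussian and independent of $(X,R)$. There is one Gaussian outcome model and one propensity model with a single parameter. Both are fitted by maximum likelihood on a training fold of growing size. The center may be any constant estimated on that fold.

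**Remark 3.5 (Comparison with the nominal guarantee).** If the law of $\pi(X)$ is also bounded away from one, this example meets the regularity conditions of Tang et al. with an intercept-only regression. Since $\Gamma_\alpha(c)<\tau$ for $c>0$, their Theorem 3.3 does not hold for Algorithm 1. Deleting the propensity model from the example gives uniform weights and limiting coverage $\tau$. Adding one wrong model can therefore turn a valid interval into an invalid one.

### 3.2 Coverage under Misspecification

The loss is small when some propensity model is nearly correct.

**Theorem 3.6 (Quadratic dependence on the propensity error).**

(i) Assume (C1)–(C3). Suppose some $\hat\pi^j$ takes values in $[\eta,1]$ and satisfies $n^{-1}\sum_i|\hat\pi^j(X_i)-g(X_i)|\to_p0$ for a fixed function $g$. Put $H^2=\mathbb E(\sqrt{g(X)}-\sqrt{\pi(X)})^2$. Then
$$F(\hat q)\ge\tau-2\eta^{-3/2}H^2-o_p(1).$$

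(ii) For each $\alpha$ and all sufficiently small $\epsilon>0$, there is an example satisfying these assumptions with $\eta=1/5$, $H\le\epsilon$ and $\limsup_n\operatorname{cov}_n\le\tau-\epsilon^2/7$.

The outcome model in part (ii) is exact. Hence the coverage error of Algorithm 1 cannot be bounded by a product of the propensity and outcome errors plus a vanishing term.

## 4 Numerical Results

We evaluate the formulas at the missingness mechanism simulated by Tang et al. There $\operatorname{logit}\pi$ equals $3.5$ or $-1.5$, each with probability $1/2$. This gives $p\approx0.5766$, $A\approx0.7062$ and $c_\pi\approx0.1351$. The limit in Corollary 3.3(ii) is about $0.653$.

For the general case, we exhibit feasible points with $f_1$ and $f_3$ supported on the stratum of low propensity. Each point bounds the worst-case coverage from above.

| Nominal coverage | Homoskedastic worst case | $(\mathbb Ef_1,b,c)$ | Left side of (2) | General worst case |
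|---|---|---|---|---|
| 0.90 | 0.8911 | (0.14, 0.04, 0.10) | 0.5753 | at most 0.816 |
| 0.99 | 0.9885 | (0.055, 0.007, 0.05) | 0.5745 | at most 0.943 |

These are worst cases over outcome laws and working models. They do not describe the particular simulations of Tang et al., all of which include a correct propensity model.

## Supplementary Materials: Proofs

We write $\pi_i=\pi(X_i)$, and similarly for other functions. Events of vanishing probability are ignored, since coverage is bounded.

### A.1 An inequality for the weights

**Lemma A.1.** Under (C1) and (C2), the following holds with probability tending to one. The weights exist, are unique, and equal $d_i=1/(n\hat h_i)$, where $\hat h=\hat\lambda^\top\hat z$. The norm $\|\hat\lambda\|$ is at most a fixed constant, and $n^{-1}\sum_{i=1}^n\hat h_i=m/n$. Moreover,
$$
P_n:=\sum_{i\in O}\frac1{n^2\pi_id_i}\to_pp. \tag{3}
$$

*Proof.* Let $\bar z=n^{-1}\sum_{i=1}^n\hat z_i$ and $\omega_i=R_i/(n\pi_i)$. The constraints (1) say that $\sum_Od_i\hat z_i=\bar z$.

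By (C2) and the law of large numbers, $\sum_i\omega_i\hat z_i-\bar z\to_p0$. Likewise, $\sum_i\omega_i|\lambda^\top\hat z_i|\to_p\mathbb E|\lambda^\top z|$ uniformly on the unit sphere. By linear independence, this limit is at least some $3\kappa>0$ on the sphere. So, with probability tending to one,
$$
\lambda^\top\hat z_i\ge0\ \text{ for all }i\in O\quad\Longrightarrow\quad\lambda^\top\bar z\ge\kappa\|\lambda\|. \tag{4}
$$

Consider $n^{-1}\sum_O\log(\lambda^\top\hat z_i)-\lambda^\top\bar z$ on the nonempty open cone where it is defined. By (4), it tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $\hat\lambda$. Stationarity shows that $d_i=1/(n\hat h_i)$ satisfies the constraints. Multiplying the constraints by $\hat\lambda$ gives $\hat\lambda^\top\bar z=m/n$, and hence $\|\hat\lambda\|\le1/\kappa$.

Any other feasible $d'$ satisfies $\sum_Od_i'/d_i=n\hat\lambda^\top\bar z=m$. By the arithmetic–geometric mean inequality, $d$ is the unique maximizer of the product. Finally,
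$$P_n=\sum_i\omega_i\hat h_i=\hat\lambda^\top\bar z+o_p(1)\to_pp.\qquad\square$$

For $B\subseteq O$, put $d(B)=\sum_Bd_i$ and $\hat A(B)=n^{-1}\sum_B\pi_i^{-1/2}$. For disjoint sets $B_k$, the Cauchy–Schwarz inequality within each set gives
$$
\sum_k\frac{\hat A(B_k)^2}{d(B_k)}\le P_n. \tag{5}
$$

There are at most $\sqrt n$ heavy indices, and they contribute at most $(n\eta)^{-1/2}$ to $\hat A$. The set $B$ of light indices therefore has $\hat A(B)\to_pA$. By (3) and (5), $d(B)\ge A^2/p-o_p(1)$. This proves the bound in Proposition 3.1. Its sharpness is proved in Section A.6.

### A.2 Proof of Theorem 3.2(i)

Let $t_n=\hat q^k$ for the model in (C3). This threshold is $\mathcal G$-measurable. Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give $\sup_t|n^{-1}\sum_iF(t\mid X_i)-F(t)|\to_p0$. With (C3) and (1), it follows that
$$
F(t_n)\to_p\tau,\qquad\sum_Od_iF(t_n\mid X_i)\to_p\tau. \tag{6}
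$$

*Step 1: three bands of scores.* Put $r=\min(\hat q,t_n)$ and
$$I_1=(r,t_n],\qquad I_2=(-\infty,r],\qquad I_3=(t_n,\infty).$$
For a fresh observation, with the data held fixed, set
$$s_k=\mathbb P(S\in I_k),\qquad A_k=\mathbb E[\sqrt\pi\,\mathbf 1\{S\in I_k\}].$$
Since $F(\hat q)\ge F(t_n)-s_1$, it suffices to prove $\limsup_n\mathbb Es_1\le\Delta_\alpha$.

The vector $(s_k,A_k)_{k\le3}$ lies in
$$
\mathcal K=\Big\{\big(\mathbb Ef_k,\ \mathbb E(\sqrt\pi f_k)\big)_{k\le3}:\ f_k=f_k(\pi)\ge0,\ f_1+f_2+f_3=1\Big\},
$$
as one sees by taking $f_k=\mathbb P(S\in I_k\mid\pi)$. The triples $f$ form a weakly compact set in $(L^2)^3$, so $\mathcal K$ is compact.

Let $B_k$ be the set of light indices with $S_i\in I_k$, and put $b_k=d(B_k)$. As $I$ ranges over intervals, the functions $R\pi^{-1/2}\mathbf 1\{S\in I\}$ form a bounded VC class. The uniform law of large numbers for this class holds at a rate that does not depend on the training fold. By MAR, $\hat A(B_k)=A_k+o_p(1)$.

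*Step 2: the heavy observations.* Define
$$
Z=\sum_{i\text{ heavy}}d_i\mathbf 1\{S_i\le t_n\},\qquad u=\mathbb E(Z\mid\mathcal G).
$$
Given $\mathcal G$, the scores are independent with laws $F(\cdot\mid X_i)$. The sum $b_1+b_2=\sum_{i\text{ light}}d_i\mathbf 1\{S_i\le t_n\}$ has conditional variance at most $n^{-1/2}$. By (6),
$$b_1+b_2+u\to_p\tau.$$
We also have $b_1+b_2+b_3+Z\le1$. If $s_1>0$, then $r=\hat q<t_n$, and so $\tau\le W(\hat q)\le b_2+Z$.

*Step 3: passage to the limit.* The vector $((s_k,A_k,b_k)_{k\le3},Z,u)$ is bounded. Take any subsequence along which it converges in law, and use the same letters for the limit. Under our convention, $(x,y)\mapsto x^2/y$ is lower semicontinuous on $[0,\infty)^2$. By (3), (5) and Steps 1–2, the limit almost surely satisfies $(s_k,A_k)_{k\le3}\in\mathcal K$, $s_3=\alpha$, and
$$
\sum_k\frac{A_k^2}{b_k}\le p,\qquad b_1+b_2+u=\tau,\qquad\sum_kb_k+Z\le1,\qquad s_1(b_2+Z-\tau)\ge0. \tag{7}
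$$
The identity $\mathbb E[(Z-u)\varphi(u)]=0$ for continuous $\varphi$ also passes to the limit. Thus $\mathbb E(Z\mid u)=u$, and in particular $Z=0$ almost surely on $\{u=0\}$.

Work on the event $\{s_1>0\}$. Since $A_k\ge\sqrt\eta\,s_k$, the first inequality in (7) forces $b_1>0$ and $b_3>0$. Put $b=b_1$ and $c=\tau-b_2$. Then (7) gives
$$
c=u+b\le Z,\qquad b+b_3\le\alpha. \tag{8}
$$
Hence $Z>0$, so $u>0$ almost surely, and $b<c\le\tau$. Because $0<b_3\le\alpha-b$, we have $b<\alpha$ and (2) holds. Definition 2.2 now gives $s_1u/c\le\Delta_\alpha$, and therefore $s_1\le\Delta_\alpha Z/u$. Taking expectations,
$$
\mathbb Es_1\le\Delta_\alpha\,\mathbb E\big[(Z/u)\mathbf 1\{u>0\}\big]\le\Delta_\alpha.
$$
This holds for every subsequential limit, which proves the claim. $\square$

### A.3 Producing one heavy observation

**Lemma A.2.** Assume (C1). Let $E$ be a set of covariate values such that $\{X\in E\}$ has positive probability and is independent of $\pi(X)$. Let $h>0$ be bounded, and bounded away from zero outside $E$. Given $X\in E$, suppose that $h(X)$ is independent of $\pi(X)$ and has density $2x$ on $(0,1)$. Assume
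$$\mathbb Eh=p,\qquad c_0:=1-\mathbb E(\pi/h)>0.$$
Suppose that one of the following holds.

- (a) $\hat z=(1,h)$.
- (b) $\hat z=(1,h,\hat\phi)$, where $\sup|\hat\phi-\phi|\to_p0$ for a bounded nonconstant $\phi$. Both $\hat\phi$ and $\phi$ are constant on $E$, with $\phi=\theta$ there, and $\mathbb E(\pi\phi/h)+c_0\theta=\mathbb E\phi$.

Then (C2) holds. If $i^*$ is the complete case in $E$ with the smallest value of $h$, then
$$
d_{i^*}\to_pc_0,\qquad\sum_{i\in O\setminus\{i^*\}}\Big|d_i-\frac1{nh_i}\Big|\to_p0. \tag{9}
$$

*Proof.* We treat case (b); for case (a), delete the last coordinate. Put $z=(1,h,\phi)$ and $z_0=(1,0,\theta)$. The coordinates of $z$ are linearly independent, because only $h$ varies on $E$ and $\phi$ is nonconstant. So (C2) holds. The assumptions can be written as
$$
\mathbb E(\pi z/h)+c_0z_0=\mathbb Ez. \tag{10}
$$

We first show that $\hat\lambda\to_p(0,1,0)$. By passing to subsequences, we may assume that, almost surely, $\hat\phi\to\phi$ uniformly and the representation in Lemma A.1 eventually holds. Let $\lambda$ be a limit point of $\hat\lambda$, and put $g=\lambda^\top z$. Along the corresponding subsequence, $\hat h\to g$ uniformly. The averages used below are Lipschitz in $\lambda$, so the strong law holds for all $\lambda$ simultaneously.

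Positivity of $\hat h$ on $O$ gives $\mathbb E[\pi\max(-g,0)]=0$, so $g\ge0$ almost surely. Letting $h\downarrow0$ within $E$ gives $\lambda^\top z_0\ge0$. Lemma A.1 gives $\mathbb Eg=p$. Multiplying (10) by $\lambda$, we obtain
$$\mathbb E(\pi g/h)\le p.$$
The sample constraint for $h$ reads $n^{-1}\sum_Oh_i/\hat h_i=n^{-1}\sum_{i=1}^nh_i$, and its right side tends to $p$. Hence $\mathbb E[\pi h/(|g|+\epsilon)]\le p$ for every $\epsilon>0$. By monotone convergence,
$$\mathbb E(\pi h/g)\le p.$$
Adding the two inequalities gives $\mathbb E[\pi(g/h+h/g-2)]\le0$. Therefore $g=h$ almost surely, and $\lambda=(0,1,0)$.

On $E$, the function $\hat h$ is a constant plus $\hat\lambda_2h$. Let $\varrho_n$ be the ratio of the smallest to the second smallest value of $h$ among the complete cases in $E$. Their values of $h^2$ are i.i.d. uniform, so $\varrho_n^2$ is uniform given that there are at least two such cases. Since $\hat h_{i^*}>0$, every other complete case in $E$ satisfies
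$$
\hat h_i>\hat\lambda_2(h_i-h_{i^*})\ge\hat\lambda_2(1-\varrho_n)h_i.
$$
Thus $d_i\le K_n/(nh_i)$ for these cases, with $K_n=O_p(1)$.

For small $\epsilon$, all points with $h<\epsilon$ lie in $E$. Their contribution to the sum in (9) is at most
$$(K_n+1)\,n^{-1}\sum_i h_i^{-1}\mathbf 1\{h_i<\epsilon\}.$$
The average here has expectation at most $2\epsilon$. The terms with $h_i\ge\epsilon$ contribute $o_p(1)$, by uniform convergence of $\hat h$. Letting $\epsilon\downarrow0$ proves the second claim in (9).

Finally, $\mathbb E(1/h)<\infty$ implies $\max_i1/(nh_i)\to_p0$. So $\sum_{i\ne i^*}d_i\to_p\mathbb E(\pi/h)$, which gives the first claim. $\square$

### A.4 Proof of Theorem 3.2(ii)

At the point $f=(b,\tau-b,\alpha)$, $c=2b$, with $b$ small, the left side of (2) equals
$$
A^2\Big(1+2b+\frac{b^2}{\tau-2b}+\frac{b^2}{\alpha-b}\Big), \tag{11}
$$
and the objective equals $b/2$. Since $A^2<p$, this point satisfies (2) strictly for small $b$.

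The left side of (2) is jointly convex in $(f,b,c)$. Mixing any feasible point with a small multiple of this one changes the objective by an arbitrarily small amount. It therefore suffices to treat a feasible point at which (2) is strict, $c<\tau$, and each $f_k$ is bounded away from zero. Fix such a point and put
$$s=\mathbb Ef_1,\qquad\theta=1-b/c,\qquad(b_1,b_2,b_3)=(b,\ \tau-c,\ \alpha-b).$$

*Covariates.* Let $\delta>0$ be small. Draw $P$ from the given propensity law. Given $P$, draw a label $L\in\{0,1,2,3\}$ with respective probabilities
$$\delta,\qquad f_1(P),\qquad f_2(P)-\delta\theta,\qquad f_3(P)-\delta(1-\theta).$$
For $k\ge1$, put $\tilde A_k=\mathbb E[\sqrt P\,\mathbf 1\{L=k\}]$, so that $0<\tilde A_k\le A_k$. Independently, draw $U$ with density $2x$ on $(0,1)$, and draw $\xi$ with $1/\xi=1\pm\gamma$ equally likely. Then $\mathbb E(1/\xi)=1$ and $\mathbb E\xi=1/(1-\gamma^2)$. Because (2) is strict, for small $\delta$ we can choose $\gamma\in(0,1)$ so that
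$$\frac{2\delta}3+\mathbb E\xi\sum_{k=1}^3\frac{\tilde A_k^2}{b_k}=p.$$
Set $X=(P,L,U,\xi)$ and $\pi(X)=P$.

*Propensity model.* Define
$$
h(X)=U\ \text{ if }L=0,\qquad h(X)=\frac{\tilde A_k}{b_k}\,\xi\sqrt P\ \text{ if }L=k\ge1.
$$
Then $\mathbb Eh=p$. The expectation $\mathbb E[(\pi/h)\mathbf 1\{L=k\}]$ equals $b_k$ for $k\ge1$ and $2\delta p$ for $k=0$. Since $b_1+b_2+b_3=1-c$, we get $c_0=c-2\delta p>0$. Take the working model $a_0+a_1h$, with any $a_0,a_1>0$ that keep it bounded away from one.

*Outcomes.* Let the law of $S$ given $X$ depend only on $L$:

- for $L=2$, $L=1$ and $L=3$, it is uniform on $(1,2)$, $(2,3)$ and $(3,4)$, respectively;
- for $L=0$, it is uniform on $(0,1)$ with probability $\theta$, and uniform on $(3,3+\delta)$ otherwise.

Let $Y=\pm S$ with an independent fair sign, and let $\hat\mu=0$. Use the true conditional law as the outcome model. Then (C1) and (C3) hold.

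We have $F(3)=\tau$, and $F$ is strictly increasing near $3$, so $\hat q^1\to_p3$. The function $\hat\phi=F(\hat q^1\mid\cdot)$ depends only on $L$ and converges uniformly to $\phi=F(3\mid\cdot)$. For $L=0,1,2,3$, the values of $\phi$ are $\theta,1,1,0$. Thus
$$\mathbb E(\pi\phi/h)+c_0\theta=b_1+b_2+c\theta=\tau=\mathbb E\phi.$$
Lemma A.2(b) applies with $E=\{L=0\}$. For each fixed $t$,
$$
W(t)=\mathbb E[(\pi/h)\mathbf 1\{S\le t\}]+c_0\mathbf 1\{S_{i^*}\le t\}+o_p(1).
$$

*Coverage.* The index $i^*$ is $\mathcal G$-measurable, so $S_{i^*}<1$ with probability tending to $\theta$. Put $t_1=2+2\delta/b$ and $t_2=3+\delta$, with $\delta$ small enough that $t_1<3$. On the event $\{S_{i^*}<1\}$,
$$W(t_1)=\tau+2\delta\{1-p(1-\theta)\}+o_p(1).$$
Whatever the value of $S_{i^*}$,
$$W(t_2)=\tau+b+\delta b_3+o_p(1).$$
Both limits exceed $\tau$. Moreover, $F(t_1)\le\tau-s+2\delta/b$ and $F(t_2)\le\tau+2\delta$. Hence
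$$
\limsup_n\operatorname{cov}_n\le\theta F(t_1)+(1-\theta)F(t_2)\le\tau-\theta s+2\delta/b+2\delta.
$$
Choose the feasible point so that $\theta s$ is close to $\Delta_\alpha$, and then choose $\delta$ small. $\square$

### A.5 Proof of Corollary 3.3

(i) By Cauchy–Schwarz, the left side of (2) is at least $A^2/(1-c)$. If $\pi$ is constant, this exceeds $p$, so no point is feasible. Otherwise (11) gives a feasible point with positive objective.

(ii) Let $\sigma^2=p-A^2=\operatorname{Var}(\sqrt\pi)$. Merge the last two terms of (2) by Cauchy–Schwarz, and enlarge their common denominator to $1-b$. This gives
$$
p\ge\frac{A_1^2}b+\frac{(A-A_1)^2}{1-b}=A^2+\frac{(A_1-bA)^2}{b(1-b)}.
$$
So $\sqrt{\pi_-}\,\mathbb Ef_1\le A_1\le\alpha+\sigma\sqrt\alpha$, which proves the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and take $f_3=\alpha$, $b=\alpha-\alpha^{3/2}$ and $c=\sqrt\alpha$. Let $f_1$ be the multiple of $\mathbf 1\{\pi\le\pi_-+\epsilon\}$ with
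$$\mathbb Ef_1=(1-\epsilon)\,\sigma\sqrt{\alpha/(\pi_-+\epsilon)}.$$
Then $f_2=\tau-f_1\ge0$ for small $\alpha$. As $\alpha\to0$, the upper limits of the three terms in (2) are at most $(1-\epsilon)^2\sigma^2$, $A^2$ and $0$. The point is therefore eventually feasible, and $b/c\to0$. Now let $\epsilon\downarrow0$.

(iii) Put $\rho=1-c_\pi=A^2/p$, and take $f=(\tau,0,\alpha)$, $b=\rho$ and $c=\tau$. Since $\alpha-\rho\ge\rho$, the left side of (2) is at most $A^2(\tau^2+\alpha^2)/\rho\le p$. The objective is $\tau-\rho$.

For the last claim, let $\pi=1/2$ with probability $\epsilon$ and $\pi=\epsilon^2$ otherwise. Then $A\le2\epsilon$ and $p\ge\epsilon/2$, so $\rho\le8\epsilon$. $\square$

### A.6 Proof of Theorem 3.4

The next lemma shows that a given amount of heavy weight does the most harm when it sits on a single observation.

**Lemma A.3.** Let $a_1,\dots,a_N\ge0$ have sum $c<1$, and let $V_1,\dots,V_N$ be independent uniforms on $(0,1)$. For $t,y\in[0,1]$, put
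$$
M(t)=(1-c)t+\sum_ia_i\mathbf 1\{V_i\le t\},\qquad Q(y)=\inf\{t\in[0,1]:M(t)\ge y\}.
$$
Then $Q$ is $(1-c)^{-1}$-Lipschitz, and $\mathbb EQ(\tau)\ge\Gamma_\alpha(c)$. Equality holds when $N=1$.

*Proof.* The function $Q$ is continuous. It has slope zero on the intervals that $M$ jumps over, and slope $1/(1-c)$ elsewhere. Replacing each $V_i$ by $1-V_i$ shows that $Q(1-y)$ has the law of $1-Q(y)$. In particular, $\mathbb EQ(1/2)=1/2$. By monotonicity, this settles the inequality for $c\ge\tau$.

Let $M_{-i}$ be $M$ without its $i$th jump. A level $y$ lies in the $i$th jump only if $M_{-i}(V_i)\in[y-a_i,y]$. The function $M_{-i}$ is independent of $V_i$ and increases at rate at least $1-c$. So this event has probability at most $a_i/(1-c)$. Summing over $i$, the expected slope of $Q$ is at least $(1-2c)/(1-c)^2$ at almost every level. Therefore
$$
\mathbb EQ(y)\ge\frac12+\Big(y-\frac12\Big)\frac{1-2c}{(1-c)^2},\qquad y\ge\frac12. \tag{12}
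$$
At $y=\tau$, this is the claim for $c\le\alpha$.

Now let $\alpha<c<\tau$. Multiply every jump by $\alpha/c$, which can only delay the passage through level $\alpha$. Then divide the process by its new total mass $1-c+\alpha$. The result has the same form, with total jump mass $c'=\alpha/(1-c+\alpha)<1/2$, and the level $\alpha$ has become $c'$. Call its inverse $\tilde Q$. By symmetry and (12),
$$
\mathbb EQ(\tau)=1-\mathbb EQ(\alpha)\ge1-\mathbb E\tilde Q(c')=\mathbb E\tilde Q(1-c')\ge\frac12+\frac12\Big(\frac{1-2c'}{1-c'}\Big)^2.
$$
The ratio in the last expression equals $(\tau-c)/(1-c)$, as required.

If $N=1$, then $Q(\tau)$ is $V_1$ clipped to $[l,r]$, where $l=\max(\tau-c,0)/(1-c)$ and $r=\min\{1,\tau/(1-c)\}$. Its mean is $r-r^2/2+l^2/2$, which equals $\Gamma_\alpha(c)$. $\square$

*Proof of part (i).* Let $V_i$ be the probability integral transform of $S_i$ under $F(\cdot\mid X_i)$, randomized at any atoms. Given $\mathcal G$, the $V_i$ are independent uniforms. By (C4) and continuity of $F$, $\max_i|V_i-F(S_i)|\to_p0$. So $F(\hat q)$ differs by $o_p(1)$ from the $d$-weighted $\tau$-quantile of the $V_i$.

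Fix $c\in(c_\pi,1)$. By Section A.1, the light weights sum to at least $1-c$ with probability tending to one. Scale them down to weights $o_i$ with sum $1-c$, and set $o_i=0$ for heavy $i$. Put $a_i=d_i-o_i\ge0$. Since $\sum_io_i^2\le n^{-1/2}$, Chebyshev's inequality on a finite grid and monotonicity give
$$\sup_{t\in[0,1]}\Big|\sum_io_i\mathbf 1\{V_i\le t\}-(1-c)t\Big|\to_p0.$$
The weighted distribution function of the $V_i$ is thus uniformly within $o_p(1)$ of the process $M$ built from $(a_i,V_i)$. Because $Q$ is Lipschitz, $F(\hat q)=Q(\tau)+o_p(1)$. Apply Lemma A.3 conditionally on $\mathcal G$, and let $c\downarrow c_\pi$, using continuity of $\Gamma_\alpha$. $\square$

*Proof of part (ii).* Let $P$, $L$ and $U$ be independent. Here $P$ has the given law, $L\in\{0,1\}$ has $\mathbb P(L=0)=\delta$, and $U$ has density $2x$ on $(0,1)$. Put $X=(P,L,U)$ and $\pi(X)=P$. Define
$$
h(X)=U\ \text{ if }L=0,\qquad h(X)=\frac{p-2\delta/3}{(1-\delta)A}\sqrt P\ \text{ if }L=1.
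$$
Then $\mathbb Eh=p$, and
$$
c_0=1-2\delta p-\frac{(1-\delta)^2A^2}{p-2\delta/3}\longrightarrow c_\pi>0\qquad(\delta\downarrow0).
$$

Use the propensity model $a(1+h)$, with $a$ in a compact subinterval of $(0,1/(1+\sup h))$. Whatever value is fitted, its span with the constants is that of $(1,h)$. Let $Y\sim N(0,1)$ be independent of $(X,R)$, and use the outcome model $N(\beta,\sigma^2)$. With a constant center, (C3) and (C4) hold. The outcome moment is constant in $x$, so it adds no constraint.

Lemma A.2(a) gives $d_{i^*}\to_pc_0$, which proves the sharpness claim in Proposition 3.1. The variables $V_i=F(S_i)$ are independent uniforms given $\mathcal G$. By (9), their weighted distribution function is uniformly within $o_p(1)$ of
$$(1-c_0)t+c_0\mathbf 1\{V_{i^*}\le t\}.$$
The equality case of Lemma A.3 gives $\operatorname{cov}_n\to\Gamma_\alpha(c_0)$. Take $\delta$ small. $\square$

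### A.7 Proof of Theorem 3.6

(i) For $i\in O$, put
$$x_i=\sqrt{\hat\pi^j(X_i)\,d_i},\qquad y_i=\frac1{n\sqrt{\pi_id_i}}.$$
By (1), $\sum_Ox_i^2\to_p\mathbb Eg$. By (3), $\sum_Oy_i^2\to_pp$. The product $x_iy_i=n^{-1}\sqrt{\hat\pi^j(X_i)/\pi_i}$ does not involve $d_i$, and $\sum_Ox_iy_i\to_p\mathbb E\sqrt{g\pi}$. Hence
$$
\sum_{i\in O}(x_i-y_i)^2\to_pH^2. \tag{13}
$$
The heavy indices contribute at most $(n\eta)^{-1/2}$ to $\sum_Ox_iy_i$. Since $\eta d_i\le x_i^2\le(x_i-y_i)^2+2x_iy_i$, their total weight is at most $H^2/\eta+o_p(1)$.

Now use the notation of Section A.2. By Cauchy–Schwarz, (13), and the bound $x_i\le\sqrt{d_i}$,
$$
\hat A(B_1)=\sum_{B_1}(y_i-x_i)\sqrt{d_i}+\sum_{B_1}x_i\sqrt{d_i}\le H\sqrt{b_1}+b_1+o_p(1).
$$
Every subsequential limit therefore satisfies $Z\le H^2/\eta$ and $A_1\le H\sqrt{b_1}+b_1$. On $\{s_1>0\}$, (8) gives $b_1\le Z$. Thus $\sqrt\eta\,s_1\le A_1\le2H^2/\eta$ almost surely in every such limit. The claim follows from $F(\hat q)\ge F(t_n)-s_1$ and (6).

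(ii) Let $\sqrt\pi=(1\pm\epsilon)/2$ with equal probabilities. Then $A=1/2$ and $p=A^2(1+\epsilon^2)$, and $\pi\ge1/5$ for small $\epsilon$. By (11), the point with $b=\epsilon^2/3$ is feasible for small $\epsilon$. Hence $\Delta_\alpha\ge\epsilon^2/6$.

Section A.4 now gives an example with $\limsup_n\operatorname{cov}_n\le\tau-\epsilon^2/7$. In that example, take the working model $g=1/4+a_1h$. The weights do not depend on $a_1>0$, and $H\to\epsilon/2$ as $a_1\downarrow0$. Choose $a_1$ small enough that $H\le\epsilon$. $\square$
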